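# A Short Proof of the KKT Theorem for Locally Star-Shaped Optimization Using Normalized Convexificators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kabgani and Soleimani-damaneh characterized the minimizers of a semilocally convex function over a locally star-shaped feasible set by a KKT inclusion. Their theorem assumes upper regular convexificators for the objective and the active constraints (bounded for the objective), upper semicontinuity of the inactive constraints, and a directional constraint qualification. We prove it under the same hypotheses by separating the origin from one compact set. The set is obtained by scaling the elements of the constraint convexificators to unit length, and the separating vector is itself a feasible descent direction. The proof needs no tangent cones, bipolar theorem, sum rule or closedness theorem for cones.

**Key words:** *nonsmooth optimization, convexificator, locally star-shaped set, KKT conditions, Gordan's theorem*

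**Mathematics Subject Classification:** *90C26, 90C30, 90C46*

## 1 Introduction

Lasserre [8] showed that, under Slater's condition and a nondegeneracy condition, the KKT conditions characterize the minimizers of a smooth convex function over a convex set, even if the smooth constraints describing the set are not convex. Dutta and Lalitha [1] carried this over to regular locally Lipschitz constraints, and Martínez-Legaz [10] to tangentially convex ones. These proofs take Fritz John (FJ) multipliers and show that the multiplier of the objective is positive. Kabgani, Soleimani-damaneh and Zamani [6] treated convex feasible sets by means of upper regular convexificators.

Kabgani and Soleimani-damaneh [5] allowed a locally star-shaped feasible set and a semilocally convex objective. Their main result is [5, Theorems 5.3 and 5.4, Corollary 5.5], stated in full as Theorem 5.1 below. The active constraints may be discontinuous and their convexificators unbounded. In this generality a minimizer need not be an FJ point (Example 5.1), so the earlier argument does not apply. The proof in [5] instead passes through the Zangwill and Abadie constraint qualifications, computes the tangent and normal cones, and concludes by a calculus of support functions.

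In this note we replace that chain by one observation. If the elements of the constraint convexificators are scaled to unit length and the closure is taken, the result is a compact set, however large the convexificators were. Gordan's theorem applies to this set together with the convexificator of the objective. It gives either a feasible descent direction or a convex combination equal to zero. Dividing that combination by one positive number yields the KKT inclusion, for bounded and unbounded constraint convexificators alike.

The ingredients are classical. Obtaining multipliers by separating a compact set of gradients from the origin goes back to John [4]. Representing an unbounded set by its limiting directions is standard [12, Chapter 3]. Such directions appear in Luc's multiplier rule for continuous data [9] and, as horizon subgradients, in the work of Lara and Ramos [7] on convex feasible sets. The inequalities in Lemmas 3.1 and 4.1 occur in [5], as does the sufficiency argument, and Lemma 4.1 adapts Lasserre's use of a Slater point. We prove all of these again. Our contribution is the necessity proof: after normalization, the elementary FJ argument reaches the full theorem of [5]. The only result we quote is that the convex hull of a compact subset of $\mathbb R^n$ is compact.

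Section 2 fixes the notation and recalls Gordan's theorem. Section 3 derives two inequalities from the definitions, and Section 4 introduces the normalized set. The theorem is proved in Section 5, and Section 6 compares the proof with earlier ones.

## 2 Preliminaries

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$. We study the problem

$$\min f(x)\quad \text{s.t.}\quad x\in K:=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\}. \tag{2.1}$$

Fix $\bar x\in K$, and let $I:=\{i: g_i(\bar x)=0\}$ be the set of active indices. The norm is Euclidean. We write $\operatorname{cl}S$ for the closure of $S$, $\operatorname{conv}S$ for its convex hull, and $\operatorname{pos}S$ for the convex cone of finite nonnegative combinations of its elements. An empty sum is zero, so $\operatorname{pos}\emptyset=\{0\}$.

**Definition 2.1** [3]. A closed set $\partial^*h(\bar x)\subseteq\mathbb R^n$ is an *upper regular convexificator* (URC) of $h:\mathbb R^n\to\mathbb R$ at $\bar x$ if

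$$h^+(\bar x;d):=\limsup_{t\downarrow0}\frac{h(\bar x+td)-h(\bar x)}{t}=\sup_{\zeta\in\partial^*h(\bar x)}\langle\zeta,d\rangle\qquad\text{for all } d\in\mathbb R^n.$$

Taking $d=0$ shows that a URC is nonempty. When the active constraints have URCs at $\bar x$, we define the closed set

$$\Gamma:=\bigcup_{i\in I}\partial^*g_i(\bar x).$$

Grouping the terms of a nonnegative combination by the index $i$ gives

$$\operatorname{pos}\Gamma=\bigcup_{\lambda_i\ge0,\ i\in I}\ \sum_{i\in I}\lambda_i\operatorname{conv}\partial^*g_i(\bar x). \tag{2.2}$$

We use Gordan's theorem in the following familiar form.

**Lemma 2.1.** *If $S\subseteq\mathbb R^n$ is nonempty and compact and $0\notin\operatorname{conv}S$, then some $d\in\mathbb R^n$ satisfies $\langle s,d\rangle\le-1$ for all $s\in S$.*

*Proof.* The set $\operatorname{conv}S$ is compact [11, Theorem 17.2], so it has a point $p\ne0$ of least norm. For $s\in S$ and $t\in(0,1]$ we have $\|p+t(s-p)\|^2\ge\|p\|^2$. Expanding, dividing by $t$ and letting $t\downarrow0$ gives $\langle s,p\rangle\ge\|p\|^2$. Take $d=-p/\|p\|^2$. □

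## 3 Locally Star-shaped Sets and Semilocally Convex Functions

The two notions of generalized convexity in the theorem are due to Ewing.

**Definition 3.1** [2]. The set $K$ is *locally star-shaped* at $\bar x$ if, for each $x\in K$, we have $\bar x+t(x-\bar x)\in K$ for all sufficiently small $t>0$. In that case $f$ is *semilocally convex* on $K$ at $\bar x$ if, for each $x\in K$ and all sufficiently small $t>0$,

$$f(\bar x+t(x-\bar x))\le f(\bar x)+t\,(f(x)-f(\bar x)).$$

In both conditions the range of $t$ may depend on $x$.

**Lemma 3.1.** *Let $K$ be locally star-shaped at $\bar x$, let each $g_i$, $i\in I$, have a URC at $\bar x$, and let $x\in K$. Then*

$$\langle z,x-\bar x\rangle\le0\qquad\text{for all } z\in\operatorname{cl}\operatorname{pos}\Gamma. \tag{3.1}$$

*If also $f$ is semilocally convex on $K$ at $\bar x$ and has a URC there, then*

$$\langle\eta,x-\bar x\rangle\le f(x)-f(\bar x)\qquad\text{for all }\eta\in\operatorname{conv}\partial^*f(\bar x). \tag{3.2}$$

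*Proof.* For $i\in I$ and small $t>0$ we have $g_i(\bar x+t(x-\bar x))\le0=g_i(\bar x)$. Hence $\langle\zeta,x-\bar x\rangle\le g_i^+(\bar x;x-\bar x)\le0$ for $\zeta\in\partial^*g_i(\bar x)$. Taking nonnegative combinations and limits gives (3.1).

Likewise, $\langle\eta,x-\bar x\rangle\le f^+(\bar x;x-\bar x)\le f(x)-f(\bar x)$ for $\eta\in\partial^*f(\bar x)$. Taking convex combinations gives (3.2). □

## 4 The Constraint Qualification

**Definition 4.1** [5, Definition 4.1 and Remark 4.2]. Let each $g_i$, $i\in I$, have a URC at $\bar x$. The *directional constraint qualification* (DCQ) holds at $\bar x$ if $0\notin\Gamma$ and there are $y\in K$ and $\varepsilon>0$ such that

$$y+\varepsilon\,\zeta/\|\zeta\|\in K\qquad\text{for all }\zeta\in\Gamma.$$

DCQ involves only the directions of the elements of $\Gamma$. When it holds, we therefore work with the compact set

$$U:=\operatorname{cl}\{\zeta/\|\zeta\|:\zeta\in\Gamma\}\subseteq\operatorname{cl}\operatorname{pos}\Gamma. \tag{4.1}$$

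If $\Gamma$ is bounded, then it is compact, and its image under $\zeta\mapsto\zeta/\|\zeta\|$ is already closed. Thus

$$U\subseteq\operatorname{pos}\Gamma\qquad\text{if $\Gamma$ is bounded or $\operatorname{pos}\Gamma$ is closed.} \tag{4.2}$$

**Lemma 4.1.** *If $K$ is locally star-shaped at $\bar x$ and DCQ holds at $\bar x$, then $0\notin\operatorname{conv}U$.*

*Proof.* Let $u=\zeta/\|\zeta\|$ with $\zeta\in\Gamma$. Inequality (3.1) with $z=u$ and $x=y+\varepsilon u$ reads $\langle u,y-\bar x\rangle\le-\varepsilon$. This is preserved by limits and convex combinations, and it fails for $u=0$. □

## 5 Optimality Conditions

Parts (i), (ii) and (iii) of the next theorem are, respectively, Theorem 5.4, Theorem 5.3 and Corollary 5.5 of [5].

**Theorem 5.1.** *Let $K$ be locally star-shaped at $\bar x$, let $f$ be semilocally convex on $K$ at $\bar x$, and let $f$ and each $g_i$, $i\in I$, have URCs at $\bar x$.*

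(i) *The point $\bar x$ solves (2.1) whenever*

$$0\in\operatorname{conv}\partial^*f(\bar x)+\operatorname{cl}\operatorname{pos}\Gamma. \tag{5.1}$$

(ii) *Suppose that $\partial^*f(\bar x)$ is bounded, that each $g_i$, $i\notin I$, is upper semicontinuous at $\bar x$, and that DCQ holds at $\bar x$. If $\bar x$ solves (2.1), then (5.1) holds.*

(iii) *Under the three assumptions of* (ii), *suppose also that $\operatorname{pos}\Gamma$ is closed or that $\Gamma$ is bounded. Then $\bar x$ solves (2.1) if and only if there are $\lambda_i\ge0$, $i\in I$, with*

$$0\in\operatorname{conv}\partial^*f(\bar x)+\sum_{i\in I}\lambda_i\operatorname{conv}\partial^*g_i(\bar x). \tag{5.2}$$

*Proof.* (i) Choose $\eta\in\operatorname{conv}\partial^*f(\bar x)$ with $-\eta\in\operatorname{cl}\operatorname{pos}\Gamma$. Lemma 3.1 gives $f(x)-f(\bar x)\ge\langle\eta,x-\bar x\rangle\ge0$ for every $x\in K$.

(ii) The set $S:=\partial^*f(\bar x)\cup U$ is nonempty and compact. Suppose that $0\notin\operatorname{conv}S$, and take $d$ from Lemma 2.1. Then $\langle\eta,d\rangle\le-1$ for $\eta\in\partial^*f(\bar x)$, and $\langle\zeta,d\rangle\le-\|\zeta\|$ for $\zeta\in\Gamma$. Since $\Gamma$ is closed and does not contain $0$,

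$$f^+(\bar x;d)\le-1,\qquad g_i^+(\bar x;d)\le-\inf_{\zeta\in\Gamma}\|\zeta\|<0\quad(i\in I).$$

So for all small $t>0$ we have $f(\bar x+td)<f(\bar x)$ and $g_i(\bar x+td)<0$ for $i\in I$. The latter inequality also holds for $i\notin I$, by upper semicontinuity. This contradicts optimality.

Hence $0\in\operatorname{conv}S$, that is, there is a convex combination

$$0=\sum_j\alpha_j\eta_j+\sum_k\beta_ku_k,\qquad \eta_j\in\partial^*f(\bar x),\quad u_k\in U.$$

By Lemma 4.1, $\sum_j\alpha_j>0$. Dividing by this number gives

$$0\in\operatorname{conv}\partial^*f(\bar x)+\operatorname{pos}U, \tag{5.3}$$

and (5.1) follows from (4.1).

(iii) If $\bar x$ is optimal, then (5.3), (4.2) and (2.2) give (5.2). Conversely, (5.2) implies (5.1) by (2.2), so (i) applies. □

**Remark 5.1.** The proof of (ii) does not use semilocal convexity, and it needs only local optimality. It also needs $f(\bar x+td)<f(\bar x)$ only along a sequence $t\downarrow0$. So in (ii), $\partial^*f(\bar x)$ may be any bounded *upper convexificator*, that is, any compact set such that

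$$\liminf_{t\downarrow0}\frac{f(\bar x+td)-f(\bar x)}{t}\le\sup_{\eta\in\partial^*f(\bar x)}\langle\eta,d\rangle\qquad\text{for all }d\in\mathbb R^n.$$

This covers the extension in [5, Remark 5.1].

The normal cone formulas on which the original proof rests [5, Lemma 5.1 and Theorem 5.2] now follow by taking a linear objective. Put

$$N_K(\bar x):=\{z:\langle z,x-\bar x\rangle\le0\text{ for all }x\in K\}.$$

For $K$ locally star-shaped at $\bar x$, this agrees with the polar of the tangent cone used in [5]. Indeed, each $x-\bar x$ with $x\in K$ is a tangent vector, and each tangent vector is a limit of positive multiples of such vectors.

**Corollary 5.2.** *Let $K$ be locally star-shaped at $\bar x$. Suppose that at $\bar x$ the active constraints have URCs, the inactive ones are upper semicontinuous, and DCQ holds. Then*

$$N_K(\bar x)=\operatorname{pos}U=\operatorname{cl}\operatorname{pos}\Gamma.$$

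*If $\Gamma$ is bounded, these cones equal $\operatorname{pos}\Gamma$, which is therefore closed.*

*Proof.* By (4.1) and (3.1), $\operatorname{pos}U\subseteq\operatorname{cl}\operatorname{pos}\Gamma\subseteq N_K(\bar x)$. If $z\in N_K(\bar x)$, then $\bar x$ minimizes $-\langle z,\cdot\rangle$ over $K$. This function has the URC $\{-z\}$, so (5.3) gives $z\in\operatorname{pos}U$. The last assertion follows from (4.2). □

The next example shows that the proof of Theorem 5.1(ii) would fail with $\Gamma$ in place of $U$.

**Example 5.1.** In $\mathbb R^2$, let $\bar x=(0,0)$, $m=1$, and

$$f(x)=-x_1,\qquad g_1(x)=\begin{cases}x_2,&x_1\le0,\\ 1,&x_1>0.\end{cases}$$

Then $K=\{x:x_1\le0,\ x_2\le0\}$ and $\bar x$ is optimal. The derivative $g_1^+(\bar x;d)$ equals $d_2$ if $d_1\le0$ and $+\infty$ otherwise. So $f$ and $g_1$ have the URCs

$$\partial^*f(\bar x)=\{(-1,0)\},\qquad \Gamma=\partial^*g_1(\bar x)=\{(a,1):a\ge0\}.$$

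DCQ holds with $y=(-1,-1)$ and $\varepsilon=1$, so all hypotheses of Theorem 5.1(ii) are met. However, $\lambda_0(-1,0)+\lambda_1(a,1)=0$ forces $\lambda_0=\lambda_1=0$. Thus $\bar x$ is not an FJ point.

The set $U$ is the closed quarter circle from $(0,1)$ to $(1,0)$. Its limiting direction $(1,0)$ supplies the missing relation $0=\tfrac12(-1,0)+\tfrac12(1,0)$.

## 6 Conclusions

Under the hypotheses of Theorem 5.1(ii), the necessity proof consists of two implications:

$$\bar x\text{ optimal}\ \overset{\text{Gordan}}{\Longrightarrow}\ 0\in\operatorname{conv}\big(\partial^*f(\bar x)\cup U\big)\ \overset{\text{DCQ}}{\Longrightarrow}\ 0\in\operatorname{conv}\partial^*f(\bar x)+\operatorname{pos}U.$$

This is the outline used in [1, 8, 10], but it now covers unbounded constraint convexificators, for which the ordinary FJ rule can fail.

The only earlier proof we know in this generality is that of [5]. Working with $U$ removes three parts of it.

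1. **The approximation of directions.** A vector in the polar of $\Gamma$ satisfies only weak inequalities. It has to be tilted towards $y-\bar x$ to become feasible, and the resulting limits have to be identified with the tangent cone [5, Theorems 3.1 and 4.4, Corollary 4.5]. Separating directly from the cone $\operatorname{cl}\operatorname{pos}\Gamma$ would also give only weak inequalities. Our separating vector is feasible as it stands.
2. **The duality calculus.** The bipolar theorem and the support function argument [5, Lemma 5.1 and the proof of Theorem 5.3] are replaced by the choice of one point of least norm.
3. **The closedness argument.** For bounded $\Gamma$, the multipliers in [5] depend on first showing that $\operatorname{pos}\Gamma$ is closed [5, Theorem 5.2]. Here they are read off from a finite convex combination, and closedness follows afterwards.

## References

[1] J. Dutta and C.S. Lalitha, Optimality conditions in convex optimization revisited, *Optim. Lett.* 7 (2013) 221–229.

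[2] G.M. Ewing, Sufficient conditions for global minima of suitably convex functionals from variational and control theory, *SIAM Rev.* 19 (1977) 202–220.

[3] V. Jeyakumar and D.T. Luc, Nonsmooth calculus, minimality, and monotonicity of convexificators, *J. Optim. Theory Appl.* 101 (1999) 599–621.

[4] F. John, Extremum problems with inequalities as subsidiary conditions, in: *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York, 1948, pp. 187–204.

[5] A. Kabgani and M. Soleimani-damaneh, Constraint qualifications and optimality conditions in nonsmooth locally star-shaped optimization using convexificators, *Pac. J. Optim.* 15 (2019) 399–413.

[6] A. Kabgani, M. Soleimani-damaneh and M. Zamani, Optimality conditions in optimization problems with convex feasible set using convexificators, *Math. Methods Oper. Res.* 86 (2017) 103–121.

[7] F. Lara and A. Ramos, On optimality conditions for mathematical programming problems based on strong subdifferentials, arXiv:2604.12166, 2026.

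[8] J.B. Lasserre, On representations of the feasible set in convex optimization, *Optim. Lett.* 4 (2010) 1–5.

[9] D.T. Luc, A multiplier rule for multiobjective programming problems with continuous data, *SIAM J. Optim.* 13 (2002) 168–178.

[10] J.E. Martínez-Legaz, Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints, *Optim. Lett.* 9 (2015) 1017–1023.

[11] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[12] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
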